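# LIMITS TO THE CONTROL OF INNER ITERATIONS IN THE SIMPLIFIED JACOBI–DAVIDSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochstenbach and Notay derived stopping criteria for the inner iterations of the Jacobi–Davidson method that apply to standard and generalized eigenproblems. We ask how close any stopping rule can come to the best choice of inner iteration counts. We consider the local computation of the smallest eigenvalue of a symmetric definite pencil $(A,B)$, in exact arithmetic, with inner conjugate gradients and without subspace acceleration. Let $\kappa$ measure the conditioning of the correction equation, and let $e^{-L}$ be the outer tolerance. For large $L$ we construct two problems that can be solved with $O(\log L)$ inner iterations, although every stopping rule needs $\Omega(\sqrt\kappa\,L)$ on one of them. This holds in expectation for randomized rules, and even if the rule may inspect the whole inner iteration, up to the exact solution, before deciding. For $L\ge(\log\kappa)^2$, the best possible competitive ratio is of exact order $\sqrt\kappa\,L/\log L$, and a fixed relative tolerance already attains it. The bound on $\|B-I\|$ may be any fixed number in $(0,1/2]$; the constants depend on it and on the initial accuracy. For $B=I$ and fixed $\kappa$, in contrast, a version of the Hochstenbach–Notay rule has ratio $O(\log L)$, while the fixed tolerance does not.

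**Key words.** eigenvalue, Jacobi–Davidson, inner iterations, stopping criterion, conjugate gradients, lower bound, competitive ratio

**AMS subject classifications.** 65F15, 65F10, 65Y20

## 1. Introduction

The Jacobi–Davidson (JD) method of Sleijpen and Van der Vorst [11] computes selected solutions of
$$Ax=\lambda Bx .\tag{1.1}$$
Each outer step improves an approximate eigenvector $u$ by means of a correction $t$, obtained from a few inner iterations on a linear system. The total work depends on when these iterations are stopped.

For $B=I$ and symmetric $A$, Notay [8] showed that the eigenvalue residual of $u+t$ can be monitored during inner conjugate gradient (CG) iterations. Stathopoulos [12] did the same for symmetric QMR, and argued that the resulting solver is nearly optimal. Hochstenbach and Notay [6] extended the monitoring to (1.1) and to general inner solvers. Their main criterion exits shortly before the eigenvalue residual stagnates, and they leave open whether better criteria exist.

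Other analyses relate the outer convergence to a prescribed inner accuracy; see [2, 7, 9], and [5] for a recent sharp bound for nested linear solvers. They do not compare a stopping rule with the best iteration counts for the problem at hand. Neither do the classical worst case examples for CG [4], which are difficult however the iteration is restarted. The closest phenomenon known to us is Embree's observation [1] that GMRES may converge with a short restart length and stagnate with a longer one. We are not aware of a lower bound, relative to the best counts, that covers all stopping rules.

We make this comparison in the sense of competitive analysis [10]. As in the analysis of [6], the next approximate eigenvector is $u+t$. We treat the smallest eigenvalue of a symmetric definite pencil, with a good initial vector and inner CG. Our main result is a pair of problems whose first inner iterations are identical from beginning to end. On one of them it is essential to stop after one iteration, and on the other it is essential to continue. The right choice allows a total cost $O(\log\log(1/\varepsilon))$, where $\varepsilon$ is the outer tolerance. The wrong one forces a cost of the order of the Chebyshev bound $\sqrt\kappa\log(1/\varepsilon)$, whatever is done later.

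The examples are constructed in §2. In §3 we prove a matching upper bound on the competitive ratio, and show that the case $B=I$ is different. Conclusions are drawn in §4.

## 2. Theoretical results

### 2.1. Main theorem

All matrices are real and arithmetic is exact. Subtracting a multiple of $B$ from $A$ does not affect the method, so we take the wanted eigenvalue to be zero. Let $\kappa\ge8$, $0\le\gamma\le1/2$ and $0<\theta_0\le\bar\theta$, where $\bar\theta$ is a sufficiently small absolute constant. The class $\mathcal P(\kappa,\gamma,\theta_0)$ consists of the problems $(A,B,u_0)$, of any order, such that

- $A$ is symmetric, has a simple eigenvalue $0$, and has its other eigenvalues in $[1,\kappa]$;
- $B$ is symmetric and $\|B-I\|\le\gamma$;
- $\theta(u_0)=\theta_0$, where $\theta(u)=u^TAu/u^TBu$.

We write $x$ for a unit null vector of $A$. Given $u$, put
$$\theta=\theta(u),\quad S=A-\theta B,\quad r=Su,\quad p=Bu/\|Bu\|,\quad P=I-pp^T,$$
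and let $M$ be the restriction of $PS$ to $p^\perp$. The correction equation is
$$Mt=-Pr,\qquad t\perp p .\tag{2.1}$$
This is a symmetric form of [6, (2.23)], with shift $\theta$ and $t\perp Bu$. Let $t_k$ be the CG iterates with $t_0=0$, and let $t_\infty$ be the solution. After termination we set $t_k=t_\infty$. As in [6], the eigenvalue residual is
$$r_{\rm eig}(u)=\min_\xi\frac{\|(A-\xi B)u\|}{\|Bu\|}=\frac{\|Pr\|}{\|Bu\|}.$$

A *schedule* is a sequence of positive integers $k_0,k_1,\dots$. It generates $u_{j+1}=u_j+t_{k_j}$, where the correction is computed at $u_j$. We write $\theta_j=\theta(u_j)$. The *cost* is $k_0+\dots+k_{J-1}$, where $J$ is the first index with $r_{\rm eig}(u_J)\le\varepsilon$. Throughout,
$$L=\log(1/\varepsilon).$$

The *record* of an outer step is the list of the vectors $v,Av,Bv$ for $v=u,t_1,t_2,\dots,t_\infty$. A *stopping rule* selects $k_j$, possibly at random, from the records of steps $0,\dots,j$. It may also use $\varepsilon$, the parameters of the class, and the eigenvalues of $A$, of $B$ and of the pencil. It is charged only for the $k_j$ iterations that it selects. The criteria of [6], and their variants with other thresholds, use much less information than this.

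We write $c,C$ for positive absolute constants, and $c',C'$ for positive constants depending only on $\gamma$ and $\theta_0$. Their values may change from line to line. Unless stated otherwise, "large $L$" refers to a threshold depending only on $\gamma$ and $\theta_0$.

**THEOREM 2.1.** *Let $\gamma>0$. For large $L$ and every $\kappa\ge8$, the class $\mathcal P(\kappa,\gamma,\theta_0)$ contains two problems, of order $3\lceil\sqrt\kappa L\rceil+10$, with the following properties.*

(i) *Their pencils are orthogonally equivalent, and their first outer steps have the same record.*

(ii) *Each has a schedule of cost at most $C\log L$. It starts with $k_0=1$ for Problem 1 and with $k_0=3$ for Problem 2.*

(iii) *Every schedule with $k_0\ne1$ for Problem 1, and every schedule with $k_0=1$ for Problem 2, costs at least $c'\sqrt\kappa\,L$.*

*Consequently, every stopping rule has expected cost at least $c'\sqrt\kappa L/2$ on one of the two problems.*

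The idea is as follows. A multiple eigenvalue of $A-\theta_0B$ can split into many eigenvalues when the shift changes. The right first step annihilates the corresponding components before they split. Otherwise their removal takes many small Ritz values, which amplify a tiny error spread over $[1,\kappa]$. Each of our problems has two such multiple eigenvalues, and the first record does not reveal which one is dangerous.

### 2.2. One outer step

When studying a single step we scale $u$ so that $\|Bu\|=1$. Put
$$\|v\|_M=(v^TMv)^{1/2},\qquad E_k=\|t_k-t_\infty\|_M,\qquad \theta^+=\theta(u+t_k).$$
The first lemma collects local estimates of a familiar kind; compare [2, 8, 9]. We prove them because the dependence on $\kappa$ matters.

**LEMMA 2.2.** *Let $A,B$ be as above and $0<\theta\le\bar\theta$. The spectrum of $M$ lies in $[1/32,\kappa]$, and*
$$c\sqrt\theta\le E_0\le C\sqrt\theta,\qquad c\sqrt\theta\le r_{\rm eig}(u)\le C\sqrt{\kappa\theta},\tag{2.2}$$
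$$c\,\theta^{3/2}/\kappa\le\sqrt{\theta^+}\le C(E_k+\theta^{3/2}).\tag{2.3}$$
*Along every schedule, $\theta_j$ decreases and $c\|u_0\|\le\|u_j\|\le C\|u_0\|$.*

*Proof.* We have $\|u\|\le2$ and $p^Tu=u^TBu\in[2/3,2]$. The part of $u$ orthogonal to $x$ has norm at most $\sqrt{2\theta}$. Hence $2/3\le2|p^Tx|+\sqrt{2\theta}$, and $|p^Tx|\ge1/4$. For $v\perp p$ this gives $v^TAv\ge\|v\|^2/16$, and so
$$\tfrac12v^TAv\le(1-24\theta)\,v^TAv\le\|v\|_M^2\le v^TAv .$$
This locates the spectrum of $M$.

Let $t_*\perp p$ be such that $u+t_*$ is a multiple of $x$. Since $t_*^TAt_*=u^TAu$, the norm $\|t_*\|_M$ lies between $c\sqrt\theta$ and $C\sqrt\theta$. From $PS(u+t_*)=-\theta PBt_*$ we obtain
$$M(t_\infty-t_*)=\theta PBt_*,\qquad\|t_\infty-t_*\|_M\le C\theta^{3/2}.\tag{2.4}$$
Together with $r_{\rm eig}(u)=\|Mt_\infty\|$, this proves (2.2).

The Galerkin condition of CG gives $\|t_k\|_M^2=E_0^2-E_k^2$ and $r^Tt_k=-\|t_k\|_M^2$. Moreover,
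$$\theta^+=\frac{(t_k-t_*)^TA(t_k-t_*)}{u^TBu+t_k^TBt_k},$$
so $\sqrt{\theta^+}$ is within constant factors of $\|t_k-t_*\|_M$. The upper bound in (2.3) now follows from (2.4). For the lower bound, the function $Q(t)=t^TM(t_\infty-t)$ vanishes at $t_k$, whereas
$$Q(t_*)=\theta\,t_*^TBt_*\ge c\theta^2/\kappa .$$
It remains to use $|Q(t_*)-Q(t_k)|\le C\sqrt\theta\,\|t_k-t_*\|_M$.

Finally, $(u+t_k)^TS(u+t_k)=-\|t_k\|_M^2$, so $\theta_j$ decreases. As $t_k^TBt_k\le48\|t_k\|_M^2$, the numbers $m_j=u_j^TBu_j$ satisfy
$$0\le m_{j+1}-m_j\le48(\theta_j-\theta_{j+1})m_{j+1}.$$
Therefore $1\ge m_0/m_j\ge1-48\theta_0$. ∎

We shall often use the optimality of CG in the form
$$E_k\le\sqrt{32}\,\|\hat\pi(M)Pr\|\qquad\text{if }\deg\hat\pi\le k,\ \hat\pi(0)=1.\tag{2.5}$$
Write the actual residual polynomial at iteration $k$ as
$$\pi(z)=\prod_i(1-z/\rho_i)=1-zq(z),\qquad\text{and put}\quad\sigma=\sum_i1/\rho_i .$$
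The $\rho_i$ are Ritz values of $M$, so $\rho_i\ge1/32$ and $\sigma\le32k$. After termination we keep the last polynomial. The next lemma shows that, for commuting matrices, $\sigma$ controls the whole outer step.

**LEMMA 2.3.** *Assume in addition that $AB=BA$. Put $\ell(v)=(Br)^Tv/\|Bu\|^2$ and $q[z,w]=(q(z)-q(w))/(z-w)$. Then $u+t_k=\varphi(S,B)u$, where*
$$\varphi(z,b)=\pi(z)+b\,h(z),\qquad h(z)=q(z)\,\ell(u)+\ell\big(q[z,M]Pr\big).\tag{2.6}$$
*The total degree of $\varphi$ is at most $k$. For $R\ge1$ and an absolute constant $c_0\in(0,1/2]$,*
$$|\varphi(z,b)|\le e^{CR\sigma}\qquad\text{for complex }z,b\text{ with }|z|,|b|\le R,\tag{2.7}$$
$$\varphi(z,b)\ge e^{c\sigma}\qquad\text{for real }z,b\text{ with }z\le-1/2,\ \theta|b|\le c_0.\tag{2.8}$$

*Proof.* Commutativity gives $PSv=Sv-\ell(v)Bu$. By induction,
$$(PS)^lu=S^lu-\sum_{i=0}^{l-1}\ell\big((PS)^iu\big)\,S^{l-1-i}Bu .\tag{2.9}$$
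Since $t_k=-q(M)Pr$ and $M^iPr=(PS)^{i+1}u$, this proves (2.6).

Commutativity also gives $|\ell(u)|\le C\theta$. The Cauchy–Schwarz inequality for the form defined by $A$ gives $|\ell(v)|\le C\sqrt\theta\,\|v\|_M$ for $v\perp p$. Thus
$$|h(z)|\le C\theta|q(z)|+C\sqrt\theta\,\|Mq[z,M]t_\infty\|_M.\tag{2.10}$$
For $0<w\le1/\sigma$ we have $0\le q(w)\le\sigma$. For $w>1/\sigma$ we have $|q(w)|\le\sigma|1-\pi(w)|$. Because $(I-\pi(M))t_\infty=t_k$, it follows that
$$\|q(M)t_\infty\|_M\le C\sigma\sqrt\theta.\tag{2.11}$$

For complex $z$, $|\pi(z)|\le e^{\sigma|z|}$ and $|q(z)|\le\sigma e^{\sigma|z|}$. If $|z|\le R$ and $w>0$, then
$$|w\,q[z,w]|\le2\sigma e^{3R\sigma}+2|q(w)|.$$
Indeed, Cauchy's estimate for $q'$ applies when $w\le2R$, and $|w/(z-w)|\le2$ otherwise. By (2.10) and (2.11), $|h(z)|\le C\sigma e^{3R\sigma}$. Hence $|\varphi|\le e^{3R\sigma}(1+CR\sigma)$, which proves (2.7).

For $z\le-1/2$ and $w>0$ we have $\sigma\le q(z)\le2(\pi(z)-1)$ and $|w\,q[z,w]|\le q(z)+|q(w)|$. Now (2.10) and (2.11) give $|h(z)|\le C\theta(\pi(z)-1)$. If $c_0$ is small enough, then
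$$\varphi(z,b)\ge\frac{1+\pi(z)}2\ge\sqrt{\pi(z)}\ge\prod_i\Big(1+\frac1{2\rho_i}\Big)^{1/2}\ge e^{c\sigma}.\qquad∎$$

### 2.3. The two problems

We describe a diagonal problem by a discrete measure $\mu$. A coordinate with diagonal entries $a,b$ in $A,B$ is a point $(a,b)$. Its weight is the square of the corresponding entry of $u_0$, which we take nonnegative. Inner products of vectors $\psi(A,B)u_0$ are then integrals with respect to $\mu$. This description, and the use of Gauss rules to match moments, are standard in the study of CG [3]. In this subsection we use the variable $z=a-\theta_0b$, and write $\pi_k,h_k,\varphi_k$ for the polynomials of the first outer step.

We begin with a problem of order four. Let $\delta=\theta_0^2$, and let $\xi$ be close to $\xi_0=5+5\delta^2$. Put
$$M_0=\operatorname{diag}(2,3,\xi),\qquad r_0=\chi\,(\delta,\delta,1)^T,\qquad S_0=\begin{pmatrix}0&r_0^T\\ r_0&M_0\end{pmatrix},$$
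where $\chi>0$ is determined by $r_0^T(M_0+\theta_0I)^{-1}r_0=\theta_0$. Thus $\chi$ is of order $\sqrt{\theta_0}$. A Schur complement shows that the smallest eigenvalue of $S_0$ is $-\theta_0$. The other three are close to $2,3,5$. The measure of the problem $(S_0+\theta_0I,I,e_1)$ therefore consists of the *target point* $(a,b)=(0,1)$ and three *base points* with $b=1$.

We add three parts to this measure:

- *line 1*, of total weight $\eta$, on $z=y_1$, with $y_1$ close to $5$;
- *line 2*, of total weight $\eta^2$, on $z=y_2$, with $y_2$ close to $\xi_0$;
- a *background* $\nu$, which is a discrete measure on $1\le a\le\kappa$, $b=1$.

On each line, $b$ is distributed according to a Gauss–Legendre rule on $[1-\gamma,1+\gamma]$ with at least three nodes. Finally, we increase the weight of the target point so that $\int z\,d\mu=0$ again. Then $\theta(u_0)=\theta_0$, and the problem belongs to $\mathcal P(\kappa,\gamma,\theta_0)$.

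Since $b$ has mean one on each line, $\int bz\,d\mu=0$ as well; that is, $\ell(u_0)=0$. Moreover,
$$\text{for }i\le5\text{ and all }j,\quad\int z^jb^i\,d\mu\quad\text{does not depend on the numbers of nodes on the lines.}\tag{2.12}$$
By (2.9), the polynomials of the first step depend only on the moments with $i\le2$.

**LEMMA 2.4.** *One can fix $\eta>0$, $y_1$, $y_2$ and $\xi$, depending only on $\gamma$ and $\theta_0$, such that the following holds whenever $\Delta=\int(1+a)^{10}d\nu\le c'$. The total weight lies in $[1,2]$, and:*

(a) *$\theta(u_0+t_k)\le C\theta_0^3$ for all $k\ge1$.*

(b) *$|\varphi_1(y_1,b)|+|\varphi_3(y_2,b)|\le C'\Delta$ for $|b-1|\le\gamma$.*

(c) *The affine functions $\varphi_1(y_2,\cdot)$ and $\varphi_k(y_1,\cdot)$, $k\ge2$, have mean square at least $c'$ on $[1-\gamma,1+\gamma]$.*

*Proof.* First let $\nu=0$. For $\eta=0$ we have $M=M_0$, and $\ell(v)=r_0^Tv$ on $p^\perp$. Therefore
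$$\pi_1(z)=1-\frac z{\rho(\xi)},\qquad\rho(\xi)=\frac{r_0^TM_0r_0}{r_0^Tr_0}=\frac{5\delta^2+\xi}{1+2\delta^2},$$
and $\pi_3(z)=(1-z/2)(1-z/3)(1-z/\xi)$. For $k=3$ one finds $q[z,w]=(z+w-5-\xi)/(6\xi)$, so
$$h_3(z)=\frac{\|r_0\|^2}{6\xi}\big(z+\rho(\xi)-5-\xi\big).$$
Consider the equations
$$\pi_1(y_1)=\pi_3(y_2)=h_3(y_2)=0\tag{2.13}$$
in the unknowns $y_1,y_2,\xi$. At $\eta=0$ they are, up to nonvanishing factors,
$$y_1-\rho(\xi)=0,\qquad y_2-\xi=0,\qquad y_2-\xi+\rho(\xi)-5=0.$$
The solution $(5,\xi_0,\xi_0)$ is nondegenerate because $\rho'\neq0$. For $k\le3$, the coefficients of $\pi_k,h_k$ are rational functions of the moments. They are regular at $\eta=0$, since $r_0,M_0r_0,M_0^2r_0$ are independent. The implicit function theorem thus solves (2.13) for all small $\eta$. As $\ell(u_0)=0$ implies $h_1=0$, the polynomial $\varphi_1$ vanishes on line 1, and $\varphi_3$ vanishes on line 2.

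At $\eta=0$, the numbers $\pi_1(y_2)$, $\pi_2(y_1)$ and $\pi_3(y_1)$ are nonzero. For the second, recall that consecutive CG residual polynomials have no common zero. The three numbers remain nonzero for small $\eta$, which gives (c) for $k\le3$.

For $k\ge4$ take
$$\hat\pi(z)=(1-z/y_1)(1-z/2)(1-z/3)(1-z/\xi).$$
By (2.9), $\hat\pi(M)Pr=\Psi(S,B)u_0$ for a polynomial $\Psi$. Keeping $y_1,y_2,\xi$ fixed, set $\eta=0$ in its coefficients. This changes them by $O(\eta)$ and gives a polynomial $\Psi^0$.

For $\eta=0$, the last three factors of $\hat\pi(M)$ already annihilate $Pr$. The polynomial $\Psi_3$ that represents this zero vector in (2.9) vanishes at the target and base points. Since $\ell(0)=0$, applying the remaining factor gives $\Psi^0=(1-z/y_1)\Psi_3$. So $\Psi^0$ also vanishes on line 1. As line 2 has weight $\eta^2$, we conclude from (2.5) that
$$\|t_k-t_\infty\|\le\sqrt{32}\,E_4\le32\|\hat\pi(M)Pr\|=O(\eta)\qquad(k\ge4).\tag{2.14}$$

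On the other hand, $S(u_0+t_\infty)=\tilde\beta Bu_0$ for a scalar $\tilde\beta$. Multiplying by $u_0^T$ and using (2.2) gives $|\tilde\beta|\ge c\theta_0$. The part of $u_0+t_\infty$ on line 1 therefore has norm at least $c\theta_0\sqrt\eta$. For small $\eta$ this is more than twice the bound in (2.14), which proves (c) for all $k\ge4$.

Also, $\|(I-M/\xi)Pr\|\le C\theta_0^{5/2}$ at $\eta=0$, and hence, with a larger $C$, for small $\eta$. Then (2.5) and (2.3) give (a). We now fix such an $\eta$.

Adding the background changes the moments of degree at most ten by at most $C'\Delta$. The coefficients of $\varphi_1,\varphi_2,\varphi_3$ are smooth functions of these moments, and so are $\|\hat\pi(M)Pr\|^2$ and $\|(I-M/\xi)Pr\|^2$. This gives (b). Since Lemma 2.2 holds with the background present, the proofs of (a) and (c) remain valid for $\Delta\le c'$. ∎

The background comes from the following weighted form of the classical Bernstein–Walsh inequality.

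**LEMMA 2.5.** *There is a probability measure $\omega$ with support $[1,\kappa]$ such that, for every integer $m\ge0$ and every real polynomial $\psi$ of degree at most $D$,*
$$|\psi(-1)|\le8^me^{4D/\sqrt\kappa}\Big(\int\psi(a)^2(1+a)^{-2m}d\omega(a)\Big)^{1/2}.$$

*Proof.* Let $a(w)=\frac{\kappa+1}2-\frac{\kappa-1}4(w+w^{-1})$, and take $w_0\in(0,1)$ with $a(w_0)=-1$. Put $T=(\kappa-1)/(4w_0)$. On the unit circle, $1+a(w)=T|1-w_0w|^2$. At $w=1$ this gives $T(1-w_0)^2=2$. Hence
$$T(1-w_0^2)^2\le8,\qquad\log(1/w_0)\le w_0^{-1/2}-w_0^{1/2}=\sqrt{8/(\kappa-1)}\le4/\sqrt\kappa .$$
Let $\omega$ be the image under $a$ of the Poisson measure of the unit circle at $w_0$. The function
$$H(w)=w^D\psi(a(w))\,\big[T(1-w_0w)^2\big]^{-m}$$
is analytic on the closed unit disc. Thus $|H(w_0)|^2$ is at most the Poisson average of $|H|^2$, and the assertion follows. ∎

For an outer step $j$, let $\Phi_j(a,b)=\varphi(a-\theta_jb,b)$, with $\varphi$ the polynomial of that step. Then $u_{j+1}=\Phi_j(A,B)u_j$. If $k_j\le6$, then (2.7) with $R=1$ bounds the coefficients of $\varphi$. So there is an absolute constant $C_1\ge1$ such that
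$$|\Phi_j(a,b)|\le C_1(1+a)^6\qquad(k_j\le6,\ a\ge0,\ |b-1|\le1/2).\tag{2.15}$$
Set
$$K=9^6C_1,\qquad J_0=\lceil\log_2L\rceil+2,\qquad m=6J_0+7,\qquad N=\lceil\sqrt\kappa L\rceil .$$
For large $L$ we have $m<N$. Let $\nu$ be the $N$-point Gauss rule for the measure
$$\varepsilon^2K^{-2m}(1+a)^{-2m}\,d\omega(a).\tag{2.16}$$
Then $\Delta\le\varepsilon^2K^{-2m}$, so Lemma 2.4 applies for large $L$, uniformly in $\kappa$.

*Problem $i$, for $i=1,2$, has $N$ nodes on line $i$ and three nodes on the other line.* We give each line $N+3$ coordinates, carrying both sets of nodes, and assign weight zero to the unused ones. The two problems then have the same diagonal matrices, of order $3N+10$, and differ only in their initial vectors.

### 2.4. Proof of Theorem 2.1

*Part* (i). Let $u_0^{(1)},u_0^{(2)}$ be the two initial vectors, and let $S=A-\theta_0B$. By (2.12), the map
$$\psi(S,B)u_0^{(1)}\mapsto\psi(S,B)u_0^{(2)},$$
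where $\psi$ has degree at most two in $b$, is a well-defined isometry. Extend it to an orthogonal matrix $U$. Each vector of the first record has this form, with the same $\psi$ for both problems. Replacing Problem 2 by $(U^TAU,U^TBU,U^Tu_0^{(2)})$ thus makes the records equal. This does not change the cost of any schedule, so we continue in diagonal form.

*Part* (ii). For Problem $i$, take the stated $k_0$ and then $k_j=6$. Call the three base points and the three nodes of the other line the *large* coordinates. Call line $i$ and the background the *small* coordinates. Let $e_j$ be the norm of $(I+A)^7u_j$ with its target entry removed, and let $d_j$ be the norm of its small coordinates.

Let $1\le j\le J_0$. By (2.15), (2.16) and $7+6j\le m<N$, the background contributes at most $C_1^j\varepsilon K^{-m}$ to $d_j$. By Lemma 2.4(b), line $i$ contributes at most $C'K^j\Delta$. Hence
$$d_j\le C'\varepsilon K^{j-m}\le C'\varepsilon/L\qquad(1\le j\le J_0).\tag{2.17}$$

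Consider a step $j\ge1$ with $e_j\le1$, and write $u=u_j$. By Lemma 2.2, $\|u\|$ lies between absolute constants. Consequently,
$$\theta+|\ell(u)|\le Ce_j^2,\qquad|\ell(v)|\le Ce_j\|v\|,\qquad\|S^lu\|\le Ce_j\quad(1\le l\le7).$$
Induction in (2.9) gives $\|(PS)^lu-S^lu\|\le Ce_j^2$ for $l\le7$.

Let $\hat\pi$ have degree six, with $\hat\pi(0)=1$ and with zeros at the values of $a-\theta b$ on the large coordinates. These values lie in $[1/2,8]$. Thus
$$\|\hat\pi(M)Pr\|\le\|\hat\pi(S)Su\|+Ce_j^2\le C(e_j^2+d_j).$$
By (2.5) and (2.3), $\sqrt{\theta_{j+1}}\le C(e_j^2+d_j)$. The large coordinates contribute at most $C\sqrt{\theta_{j+1}}$ to $e_{j+1}$. So, with an absolute constant $C_2\ge1$,
$$e_{j+1}\le C_2(e_j^2+d_j+d_{j+1}).$$

Since $e_1\le C\sqrt{\theta_0}+d_1$, we have $C_2e_1\le1/8$ if $\bar\theta$ is small and $L$ is large. With (2.17), induction gives
$$C_2e_j\le\max\big\{\tfrac12\,4^{-2^{j-1}},\ C'\varepsilon/L\big\}\qquad(1\le j\le J_0).$$
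Hence $r_{\rm eig}(u_{J_0})\le Ce_{J_0}\le C'\varepsilon/L\le\varepsilon$. The cost is at most $6J_0$.

*Part* (iii). Consider one of the stated schedules for Problem $i$, with $J$ outer steps and cost $D$. If $D\ge N$ there is nothing to prove, so assume $D<N$. Put
$$F=\prod_{j<J}\Phi_j,\qquad\Sigma=\sum_{j<J}\sigma_j,$$
where $\sigma_j$ is the value of $\sigma$ in step $j$. The degree of $F$ is at most $D$. Since $r_{\rm eig}(u_J)\le\varepsilon$, Lemma 2.2 gives
$$\int_{a\ge1}F^2d\mu\le u_J^TAu_J\le C\varepsilon^2.\tag{2.18}$$
The Gauss rules on line $i$ and on the background integrate $F^2$ exactly. We use the line to bound $\Sigma$ from below, and the background to bound it from above.

On line $i$, define
$$G(b)=\prod_{1\le j<J}\Phi_j(y_i+\theta_0b,\,b).$$
The remaining factor $\Phi_0$ is affine in $b$ on this line. By Lemma 2.4(c), its modulus is at least $c'$ on an interval $\mathcal I$ of length $\gamma/2$ at one end of $[1-\gamma,1+\gamma]$. Therefore (2.18) gives $\int_{\mathcal I}G^2db\le C'\varepsilon^2$.

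By (2.7), $|G|\le e^{C'\Sigma}$ on the complex disc $|b|\le8/\theta_0$. With Cauchy's estimate for $G'$, we get
$$\max_{\mathcal I}G^2\le\frac1{|\mathcal I|}\int_{\mathcal I}G^2db+2\int_{\mathcal I}|GG'|\,db\le C'\varepsilon\,e^{C'\Sigma}.$$

Now let $b_*=-(1+y_i)/\theta_0$. This is the point of the extended line at which $a=-1$, and it lies inside the disc. By Lemma 2.4(a), $\theta_j|b_*|\le C\theta_0^2\le c_0$ for $j\ge1$. Hence (2.8) gives $G(b_*)\ge1$.

Apply the two-constants theorem, that is, the maximum principle for $\log|G|$, in the disc slit along $\mathcal I$. If $\upsilon$ is the harmonic measure of $\mathcal I$ at $b_*$, then
$$1\le G(b_*)\le\big(\max_{\mathcal I}|G|\big)^{\upsilon}\big(e^{C'\Sigma}\big)^{1-\upsilon}.$$
There are only two possibilities for each of $\mathcal I$ and $b_*$, all determined by $\gamma$ and $\theta_0$. So $\upsilon\ge c'$, and
$$\Sigma\ge c'L-C'.\tag{2.19}$$

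On the other hand, (2.8) applies to every factor of $F(-1,1)$. Together with Lemma 2.5, (2.16) and (2.18), it gives
$$e^{c\Sigma}\le F(-1,1)\le C(8K)^me^{4D/\sqrt\kappa}.\tag{2.20}$$
Since $m\le C\log L$, (2.19) and (2.20) imply $D\ge c'\sqrt\kappa L$ for large $L$.

Finally, by (i), a stopping rule chooses $k_0=1$ with the same probability on both problems. On one of them, therefore, (iii) applies with probability at least $1/2$. ∎

## 3. Stopping criteria for JD

With $\|Bu\|=1$, the quantities monitored in [6] are
$$g_k=\|PS(u+t_k)\|,\quad\beta_k=|p^TS(u+t_k)|,\quad\alpha_k=|1+p^TBt_k|,\quad s_k=\|PBt_k\|/\alpha_k .$$
Corollary 2.4 of that paper implies
$$r_{\rm eig}(u+t_k)\le\bar r_k:=(g_k+\beta_ks_k)/\alpha_k.\tag{3.1}$$
We consider two rules, with the thresholds $\tau_1=10^{-1/2}$ and $\tau_3=15$ recommended there.

- **(F)** Exit at the first $k$ with $g_k<\tau_1g_0$.
- **(HN)** Exit at the first $k$ with $g_k<\tau_1g_0$ for which also $\bar r_k<\varepsilon$ or $g_k<\tau_3\beta_ks_k/\sqrt{1+s_k^2}$.

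Rule (F) is a fixed relative tolerance. Rule (HN) consists of the essential clauses of criteria (A) and (B) in [6]. It uses the projected residual norm, the estimate (3.1), and current values of $\alpha,\beta,s$ instead of values computed only twice. The lower bounds of Theorem 2.1 and Corollary 3.1 cover the original strategy as well.

The *competitive ratio* of a rule on a class is the supremum, over the class, of its expected cost divided by the least cost of a schedule.

### 3.1. Generalized eigenproblems

**COROLLARY 3.1 (Optimal competitive ratio).** *Let $\gamma>0$, and let $L$ be large with $L\ge(\log\kappa)^2$. On $\mathcal P(\kappa,\gamma,\theta_0)$, every stopping rule has competitive ratio at least $c'\sqrt\kappa\,L/\log L$. Both* (F) *and* (HN) *have competitive ratio at most $C\sqrt\kappa\,L/\log L$.*

*Proof.* The lower bound follows from Theorem 2.1. For the upper bound, we show that every schedule costs at least $c\log L$, and that both rules cost at most $C\sqrt\kappa L$. These two facts also hold for $\gamma=0$.

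By (2.3), $\log(C\kappa/\theta_j)$ at most triples in an outer step, for a suitable $C$. It is at most $2\sqrt L$ initially and, by (2.2), at least $L$ at the end. This proves the first fact.

For the second, split $S(u+t_k)$ into its components along $p$ and orthogonal to $p$, and multiply by $u^T$. This gives
$$\big|\beta_k\,u^Tp-\|t_k\|_M^2\big|\le2g_k.\tag{3.2}$$
Also, $|\alpha_k-1|\le C\sqrt\theta$ and $c\|t_k\|\le s_k\le C\|t_k\|\le C\sqrt\theta$. At exit, $g_k<\tau_1g_0$, so $\beta_k\le Cg_0$. Then (3.1) gives
$$r_{\rm eig}(u+t_k)\le(\tau_1+C\sqrt\theta)g_0\le r_{\rm eig}(u)/2 .$$
Hence there are at most $CL$ outer steps.

Suppose that $E_k\le c\theta^{3/2}/\kappa$ with $c$ small. Then $g_k\le\sqrt\kappa E_k$, while $\beta_k$ and $s_k$ are at least fixed multiples of $\theta$ and $\sqrt{\theta/\kappa}$, by (3.2) and (2.2). So both rules have exited by iteration $k$. The Chebyshev bound
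$$E_{l+k}\le2e^{-ck/\sqrt\kappa}E_l\tag{3.3}$$
therefore gives $k_j\le C\sqrt\kappa\log(\kappa/\theta_j)$. Each step performed has $\theta_j\ge c\varepsilon^2/\kappa$. In particular, the last one costs at most $C\sqrt\kappa L$.

For the other steps put $\Lambda_j=\log(\theta_j/\theta_{j+1})$, so that $\sum\Lambda_j\le CL$. By (2.3) and (3.3),
$$\theta_{j+1}\le C\theta_j\big(e^{-ck_j/\sqrt\kappa}+\theta_j\big)^2 .$$
If the exponential is at least $\theta_j$, then $k_j\le C\sqrt\kappa(1+\Lambda_j)$. Otherwise $\theta_{j+1}\le\theta_j^2$, so $\log(1/\theta_j)\le\Lambda_j$ and $k_j\le C\sqrt\kappa(\log\kappa+\Lambda_j)$. The second case occurs at most $C\log L$ times. The total cost is thus at most $C\sqrt\kappa(L+\log\kappa\log L)\le C\sqrt\kappa L$. ∎

### 3.2. Standard eigenproblems

For $B=I$, a change of shift cannot split an eigenvalue. The next result shows that the assumption $\gamma>0$ is necessary, and that monitoring the eigenvalue residual has a provable advantage when $\gamma=0$.

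**THEOREM 3.2 (JD for standard eigenproblems).** *Fix $\kappa$ and $\theta_0$, and let $L\to\infty$. On $\mathcal P(\kappa,0,\theta_0)$, the competitive ratio of* (HN) *is $O(\log L)$, whereas that of* (F) *is $\Theta(L/\log L)$.*

*Proof.* Here $\alpha_k=1$, $\beta_k=\|t_k\|_M^2$ and $s_k=\|t_k\|$. A step of (HN) that does not end the computation has $\bar r_k\le16\beta_ks_k\le C\theta^{3/2}$. By (2.2) it gives $\theta_{j+1}\le\theta_j^2$. So there are $O(\log L)$ outer steps. In the rest of the analysis of (HN), constants may depend on $\kappa$.

Let $\|u_0\|=1$, and let $n_*\ge1$ be the least cost of a schedule. Let $f_j$ be the part of the $j$th iterate of (HN) orthogonal to $x$, and put $D_j=k_0+\dots+k_{j-1}$. By Lemmas 2.2 and 2.3, the best schedule provides a polynomial $\psi$ with
$$\deg\psi\le n_*,\qquad\psi(0)=1,\qquad\|\psi(A)f_0\|\le C\varepsilon .$$
By (2.7) with $R=\kappa$, we have $\|\psi(A)f_j\|\le Ce^{C_3D_j}\varepsilon$ for some $C_3$. A bounded multiple of $\psi(A)u_j$ is therefore within $Ce^{C_3D_j}\varepsilon$ of $u_j+t_*$. Since $B=I$, its projection on $u_j^\perp$ belongs to $\operatorname{span}\{r,Mr,\dots,M^{n_*-1}r\}$. With (2.4) we obtain, in step $j$,
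$$E_{n_*}\le C\big(e^{C_3D_j}\varepsilon+\theta_j^{3/2}\big).\tag{3.4}$$

Rule (HN) has exited once $E_k\le c(\varepsilon+\theta_j^{3/2})$ with $c$ small. Indeed, since $\varepsilon<g_0$, we then have $g_k<\tau_1g_0$ and $E_k\le E_0/2$. So $\beta_ks_k$ is of exact order $\theta_j^{3/2}$. If the last test in (HN) fails, then $\theta_j^{3/2}\le Cg_k$. This forces $g_k\le Cc\,\varepsilon$, and hence $\bar r_k\le Cg_k<\varepsilon$.

By (3.3) and (3.4), it follows that
$$k_j\le n_*+C(1+D_j)\ \text{ always},\qquad k_j\le n_*+C\ \text{ if }\ e^{C_3D_j}\varepsilon\le\theta_j^{3/2}.\tag{3.5}$$
Fix a small $c_3>0$. If $n_*\log L\ge c_3L$, the cost bound $O(L)$ from the previous proof is already $O(n_*\log L)$. Otherwise, as long as $\theta_j\ge\varepsilon^{1/3}$, induction gives
$$D_j\le(n_*+C)j\le Cn_*\log L\le L/(2C_3),$$
and the second bound in (3.5) applies. Once $\theta_j<\varepsilon^{1/3}$, at most three steps remain, and we use the first bound. The total cost is again $O(n_*\log L)$.

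For (F), the upper bound was proved in §3.1. For the lower bound take $A=\operatorname{diag}(0,1,3/2)$. If $u=(v_1,v_2,v_3)^T$, put $y=3v_3/(2v_2)$, and start from $y=1$. When $0.9\le|y|\le1.1$, a step with one CG iteration multiplies the three entries by
$$1+O(\theta),\qquad\frac{y^2}{2+3y^2}+O(\theta),\qquad-\frac1{2+3y^2}+O(\theta),$$
with absolute constants. Moreover, $g_1/g_0=|y|/(2+3y^2)+O(\sqrt\theta)<\tau_1$, so (F) takes this step. It multiplies $\theta$ by a factor in $[1/40,1/15]$, and replaces $|y|$ by $(1+O(\theta))/|y|$.

These errors sum to $O(\theta_0)$, so $|y|$ stays in the stated range. Hence (F) needs $\Omega(L)$ steps. The schedule $k_j=2$ solves every correction equation exactly, and costs $O(\log L)$ by (2.3). ∎

## 4. Conclusions

For the local computation of the smallest eigenvalue of a definite pencil by simplified JD with inner CG, we have determined the order of the best competitive ratio of a stopping rule. For fixed $\gamma>0$ and $\theta_0$, and large $L\ge(\log\kappa)^2$, it is $\sqrt\kappa\,L/\log L$. In this measure, rule (HN) can be improved by a constant factor at most, and the same is true of a fixed tolerance. Sharper residual estimates cannot change this, because the rules in the lower bound already know every inner iterate exactly. For unpreconditioned standard problems and fixed $\kappa$, monitoring the eigenvalue residual lowers the ratio from order $L/\log L$ to $O(\log L)$.

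These are worst case results in exact arithmetic. The examples use specially chosen initial vectors, and they do not contradict the good practical performance reported in [6, 12]. Whether subspace acceleration can remove the gap remains open.
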